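\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\tp}{\intercal}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheoremstyle{break}{\topsep}{\topsep}{\normalfont}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}

\title{\Large Sample Size Analysis of High Dimensional Cointegration without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
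We find, up to a constant factor, the number of observations $T$ needed to determine the cointegration rank of $p$ time series when no parameter is assumed sparse. Suppose the non-zero eigenvalues of the long-run covariance lie in $[1,\kappa]$, and an unknown set of $k$ series carries a share $\eta$ of every cointegration vector. Then the necessary and sufficient sample size is
\[
T\asymp p^{1-1/m}\big(k\log(ep/k)\big)^{1/m}.
\]
Here $m$ is an explicit integer-valued step function of $\eta$ and $\kappa$, and the statement holds everywhere except at its jumps. In particular, $o(p)$ observations determine the rank exactly whenever $k=o(p)$. The upper bound allows general short-run dynamics and extends to systems with market factors. The lower bound already holds for the Gaussian Vector Error Correction Model (VECM) with one lagged difference. In contrast, constructing a stable portfolio requires of order $p$ observations.
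\end{abstract}

\section{Introduction}

Consider observations $Y_0,\dots,Y_T$ of a time series in $\mR^p$ whose increments $\Delta Y_t:=Y_t-Y_{t-1}$ have short memory, and let $\Omega:=\lim_{h\to\infty}h^{-1}\Cov(Y_h-Y_0)$ be its long-run covariance. The cointegration vectors are the elements $\beta$ of $\ker\Omega$, since these are the vectors for which $\beta^\tp Y_t$ carries no stochastic trend. The cointegration rank is $r:=\dim\ker\Omega$. We write $[p]=\{1,\dots,p\}$, and $\beta_J$, $M_{JJ}$ for the subvector and principal submatrix indexed by $J$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\cT_m$ is the Chebyshev polynomial, $\cT_m(\cos x)=\cos mx$.

This paper determines how large $T$ must be for $r$ to be recovered exactly. Two conditions take the place of sparsity. The non-zero eigenvalues of $\Omega$ lie in $[1,\kappa]$, and there is an unknown set $S$ of at most $k$ series, called anchors, such that $\|\beta_S\|^2\ge\eta\|\beta\|^2$ for all $\beta\in\ker\Omega$. Define
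\begin{equation}\label{rate}
\ell:=k\log\frac{ep}{k},\qquad T^*_m:=p^{1-1/m}\ell^{1/m},\qquad
\eta_m:=\frac{2}{1+\cT_m\big(\frac{\kappa+1}{\kappa-1}\big)} .
\end{equation}
The numbers $1=\eta_0>\eta_1>\cdots$ decrease to zero. Our main result, Theorems \ref{upper} and \ref{lower}, is that
\[
\text{for }\eta_m<\eta<\eta_{m-1},\text{ the rank can be determined if and only if }T\gtrsim T^*_m .
\]
The exponent of $p$ therefore climbs a staircase $0,\frac12,\frac23,\frac34,\dots$ and never reaches one. Table \ref{tab} gives an example.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}
Range of $\eta$ & $(\frac34,1)$ & $(\frac9{25},\frac34)$ & $(\frac{27}{196},\frac9{25})$ & $(\frac{81}{1681},\frac{27}{196})$\\ \hline
Order of $T$ required & $\ell$ & $p^{1/2}\ell^{1/2}$ & $p^{2/3}\ell^{1/3}$ & $p^{3/4}\ell^{1/4}$
\end{tabular}
\caption{The first four steps when $\kappa=4$}
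\label{tab}
\end{table}

\subsection{VECM and a motivation for anchored cointegration}

With one lagged difference, the VECM of Engle and Granger (1987) and Johansen (1991) reads
\begin{equation}\label{VECM}
\Delta Y_t=\Pi Y_{t-1}+\Gamma\Delta Y_{t-1}+e_t,\qquad e_t\sim N(0,\Sigma)\text{ iid}.
\end{equation}
Under the usual $I(1)$ conditions, $\ker\Omega$ is the row space of $\Pi$. Yang and Shestopaloff (2023) study the case $\Gamma=0$ with a Spike-and-Slab Lasso prior. By counting parameters, they propose $T>pr$ as the feasibility condition in place of $T>p^2$. They then estimate the rank, and build portfolios, for $p=405$ stocks observed on $T=374$ days, where even this condition fails. Their study raises two questions. Can the rank be determined at all when $T<p$ and the cointegration vectors are dense? If so, does one also obtain a stable portfolio? We answer yes to the first and, for $T\le p/2$, no to the second.

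The anchor condition is a quantitative form of the standard requirement that the regressors in a cointegrating regression are not themselves cointegrated. Indeed, suppose that after deleting the series in $S$ we have $\Omega_{S^cS^c}\succeq aI$. For $\beta\in\ker\Omega$,
\[
a\|\beta_{S^c}\|^2\le\beta_{S^c}^\tp\Omega_{S^cS^c}\beta_{S^c}=\beta_S^\tp\Omega_{SS}\beta_S\le\kappa\|\beta_S\|^2,
\]
so the condition holds with $\eta=a/(a+\kappa)$. Conversely, under the anchor condition a unit vector supported off $S$ has squared distance at least $\eta$ from $\ker\Omega$, so $\Omega_{S^cS^c}\succeq\eta I$.

The leading example is the triangular system $Y_{t,S}=BY_{t,S^c}+I(0)$ of Phillips (1991). It has $k=r$ and $\eta=(1+\|B\|^2)^{-1}$, and every entry of $B$ may be non-zero. At the two extremes, $\eta=1$ means that the cointegration vectors are sparse, and $k=p$ means that they are unrestricted.

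\subsection{Literature Review}

We first review rank determination in high dimensions, and then the literature on estimation from few samples.

Without sparsity, the available theory takes $T$ larger than $p$. Liang and Schienle (2019) and Zhang, Robinson and Yao (2019) let $p$ grow slowly with $T$. Onatski and Wang (2018) study proportional growth, and Bykhovskaya and Gorin (2022) test $r=0$ when $T/p$ is bounded and exceeds two. Methods for $p>T$ rely on sparse coefficients (Wilms and Croux, 2016; Smeekes and Wijler, 2021; Gonzalo and Pitarakis, 2025), or count a few pervasive trends (Bai and Ng, 2004). The consistency theorem of Yang and Shestopaloff (2023) likewise fixes the number of non-zero entries in each row of their decomposed matrix. We know of no earlier result that determines the rank for $T=o(p)$ with dense cointegration vectors and many trends.

The closest work in method concerns regression with independent observations. With a known design covariance, the noise variance can be estimated from about $\sqrt p$ samples (Dicker, 2014; Verzelen and Gassiat, 2018). Kong and Valiant (2018) treat an unknown covariance by approximating its inverse with a polynomial. The scale $p^{1-1/m}$ for a polynomial of degree $m$ is theirs. They also give a lower bound of the form $p^{1-1/\log(1/\epsilon)}$ for accuracy $\epsilon$. Their setting corresponds to one known anchor and no serial dependence, and their bounds do not locate the points at which the exponent changes.

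We borrow three further devices. The duality between Chebyshev polynomials and moment matching is used as in Wu and Yang (2019). Scanning principal submatrices, and the second moment bound for a sparse spike, come from Berthet and Rigollet (2013) and Cai, Ma and Wu (2015). Screening by diagonal entries is due to Johnstone and Lu (2009). The main new ingredient is the hierarchical prior of section 3. It hides the anchors among order $p$ decoys with the same low moments, and still has an explicit marginal likelihood.

\subsection{Organisation}

Section 2 sets out the assumptions, two algorithms and the upper bound. Section 3 proves the lower bound. Section 4 treats market factors and stable portfolios, and section 5 concludes. The appendix holds the standard inequalities (A1)--(A6) and three short derivations.

\section{Methodology}

\subsection{Anchored systems}

Fix $\kappa>1$, $K\ge2$, $\eta\in(0,1]$ and an integer $m\ge1$. Positive constants $c,C$ depend only on these four numbers and may change between lines. They never depend on $p,k,r$ or $T$.

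\begin{ass}[Dynamics and long-run covariance]\label{dyn}
For $t\ge1$,
\[
\Delta Y_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j},\qquad \Psi_j\in\mR^{p\times p},\qquad\sum_{j\ge1}j\|\Psi_j\|\le K .
\]
The variables $\varepsilon_{t,i}$ are independent and centred, satisfy $\mE\exp(\varepsilon_{t,i}^2/K^2)\le2$, and have unit variance for $t\ge1$. The non-zero eigenvalues of $\Omega=(\sum_j\Psi_j)(\sum_j\Psi_j)^\tp$ lie in $[1,\kappa]$.
\end{ass}

\begin{ass}[Anchors]\label{anc}
There is $S\subseteq[p]$ with $|S|\le k$ such that $\|\beta_S\|^2\ge\eta\|\beta\|^2$ for every $\beta\in\ker\Omega$.
\end{ass}

For $k\in[p]$, let $\cM(k)$ be the class of systems satisfying both assumptions. The initial value $Y_0$ is arbitrary, and the innovations before time 1 may be zero. By the Granger representation theorem, an $I(1)$ VECM of any finite order has this moving average form with geometrically decaying coefficients. The lower end of $[1,\kappa]$ fixes the units. Some lower bound is unavoidable, because the rank is discontinuous in $\Omega$.

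\subsection{Chebyshev filter on the long-run covariance}

In the rest of section 2 we assume $\eta>\eta_m$. Set
\[
\tau:=\frac1{\cT_m\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad
q(x):=\tau\,\cT_m\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)=\prod_{i=1}^m\Big(1-\frac x{a_i}\Big),\qquad
\delta:=\frac{\eta(1+\tau)-2\tau}{4}.
\]
The roots $a_i$ lie in $(1,\kappa)$, and $\eta>\eta_m$ says exactly that $\delta>0$. Let $P$ be the orthogonal projection on $\ker\Omega$. Since $q(0)=1$ and $|q|\le\tau$ on $[1,\kappa]$, the matrix $Q:=q(\Omega)$ satisfies
\begin{equation}\label{sandwich}
(1+\tau)P-\tau I\ \preceq\ Q\ \preceq\ (1-\tau)P+\tau I .
\end{equation}
This makes the rank visible in small submatrices.

\begin{lem}[Rank from submatrices]\label{sub}
Let $Q$ be any symmetric matrix satisfying \eqref{sandwich}, and let $J\subseteq[p]$.
\begin{enumerate}
\item[(i)] At most $r$ eigenvalues of $Q_{JJ}$ exceed $\tau$.
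\item[(ii)] Under Assumption \ref{anc}, if $J\supseteq S$ then $r$ eigenvalues of $Q_{JJ}$ are at least $\tau+4\delta$.
\item[(iii)] At most $r/\delta$ diagonal entries of $Q$ exceed $\tau+\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (i) and (iii) follow from the upper bound in \eqref{sandwich}, as $P_{JJ}$ has rank at most $r$ and $\tr P=r$. For (ii), write $P=MM^\tp$ with $M^\tp M=I_r$, and let $M_J$ consist of the rows in $J$. Then $M_J^\tp M_J\succeq\eta I_r$, so $P_{JJ}=M_JM_J^\tp$ has $r$ eigenvalues of at least $\eta$. Now use the lower bound in \eqref{sandwich} and $(1+\tau)\eta-\tau=\tau+4\delta$.
\end{proof}

When $T=o(p)$, a sample covariance is far from $\Omega$ in operator norm and cannot simply be substituted into $q$. We give each factor of $q$ its own stretch of data.

\begin{defn}[Sample Chebyshev filter]\label{filter}
For an integer $h\ge1$, let $n:=\lfloor T/((2m+1)h)\rfloor$ and $x_s:=h^{-1/2}(Y_{sh}-Y_{(s-1)h})$. For $i=0,\dots,m$, form the block $X_i:=[x_{2in+1},\dots,x_{2in+n}]\in\mR^{p\times n}$ and $\hat\Omega_i:=X_iX_i^\tp/n$. The sample filter $\hat Q$ is the symmetric part of
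\[
\big(I-\hat\Omega_m/a_m\big)\cdots\big(I-\hat\Omega_1/a_1\big).
\]
\end{defn}

This is a sample version of Richardson's iteration with Chebyshev steps (Young, 1953). The span $h$ is a constant, fixed in Lemma \ref{conc}. The block $X_0$ is used only in section 4.

\subsection{Algorithms}

Write $\hat r(J)$ for the number of eigenvalues of $\hat Q_{JJ}$ above $\tau+2\delta$, with $\hat r(\emptyset)=0$. The two algorithms differ in how they choose $J$.

\subsubsection{Algorithm 1}
Compute $\hat Q$ and return $\hat r_1:=\max\{\hat r(J):J\subseteq[p],\ |J|=k\}$.

\subsubsection{Algorithm 2}
Compute $\hat Q$, select $\hat J:=\{j:\hat Q_{jj}>\tau+2\delta\}$, and return $\hat r_2:=\hat r(\hat J)$. This algorithm is intended for triangular systems. It runs in polynomial time and does not use $k$.

\subsection{Asymptotic Analysis}

The quantity that acts as the effective sample size is
\[
N:=\frac{T^m}{(T+p)^{m-1}} .
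\]
Call a random matrix $X$ a \emph{linear array of norm $a$} if $\mathrm{vec}(X)=M\varepsilon$, where $M$ is deterministic, $\|M\|\le a$, and $\varepsilon$ lists the innovations. A block built from a filter $(\Psi_j)$ is a linear array of norm $\sum_j\|\Psi_j\|$, whatever the value of $h$. This is because convolution has at most that norm on square-summable sequences, and taking normalised sums over disjoint windows is a contraction. Under Assumption \ref{dyn}, $\sum_j\|\Psi_j\|\le\sqrt\kappa+2K$.

\begin{lem}[Concentration of the filter]\label{conc}
There is a constant $h$ such that, under Assumption \ref{dyn}, for $T\ge(2m+1)h$ and every fixed unit vector $u$,
\[
\mP\big(|u^\tp(\hat Q-Q)u|>\delta/2\big)\le Ce^{-cN}.
\]
\end{lem}

\begin{proof}
Put $\rho:=1+p/n$ and $t:=c_0n/\rho^{m-1}$, where $c_0\le1$. We choose $h$ and $c_0$ at the end, and until then constants do not depend on them. Once they are fixed we have $t\asymp N$, so we may assume $t\ge1$. In particular $\rho\le n$ if $m\ge2$.

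\emph{Step 1: decoupling.} Let $\cF_i$ be generated by the innovations up to time $(2i+1)nh$, so that $X_i$ is $\cF_i$-measurable. For $i\ge1$ write $X_i=X_i^\circ+E_i$, where $X_i^\circ$ keeps only the coefficients $\Psi_j$ with $j\le nh$. Then $X_i^\circ$ involves only innovations after time $(2i-1)nh$. All its columns have the same covariance $\Omega^\circ$, and appendix \ref{Dbias} shows
\begin{equation}\label{bias}
\|\Omega^\circ-\Omega\|+\sup_{s\ge1}\|\Cov(x_s)-\Omega\|\le Ch^{-1/2}.
\end{equation}
The remainder $E_i$ is a linear array of norm $\sum_{j>nh}\|\Psi_j\|\le K/n$. By (A3), $\|E_i\|\le C\sqrt{\rho/n}$ outside probability $2e^{-n}$. For $m\ge2$ we therefore have three properties.
\begin{enumerate}
\item[(P1)] Given $\cF_{i-1}$, the matrix $X_i^\circ$ is a linear array of norm $C$.
\item[(P2)] $\|n^{-1}\mE[X_i^\circ X_i^{\circ\tp}\mid\cF_{i-1}]-\Omega^\circ\|\le C/n$, where $\Omega^\circ$ is symmetric, $\cF_0$-measurable and of norm at most $C$.
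\item[(P3)] $\|E_i\|\le C$ outside probability $Ce^{-t}$.
\end{enumerate}
The difference in (P2) is zero here. The slack is used in section 4.

\emph{Step 2: the product.} Define
\[
v_0:=u,\qquad v_i:=(I-\hat\Omega_i/a_i)v_{i-1},\qquad w_i:=\prod_{l>i}(I-\Omega^\circ/a_l)\,u .
\]
Then $\|w_i\|\le C$, and both $w_i$ and $v_{i-1}$ are $\cF_{i-1}$-measurable. Summing the differences $w_i^\tp v_i-w_{i-1}^\tp v_{i-1}$ gives
\begin{equation}\label{tele}
u^\tp\big(\hat Q-q(\Omega^\circ)\big)u=-\sum_{i=1}^m a_i^{-1}\,w_i^\tp(\hat\Omega_i-\Omega^\circ)v_{i-1}.
\end{equation}
Apply (A1) to $X_i^\circ$, conditionally on $\cF_{i-1}$, with the pairs $(w_i,v_{i-1})$, $(w_i,w_i)$ and $(v_{i-1},v_{i-1})$. Outside probability $Ce^{-t}$,
\begin{gather*}
\big|w_i^\tp(n^{-1}X_i^\circ X_i^{\circ\tp}-\Omega^\circ)v_{i-1}\big|\le C\sqrt{t/n}\,\|v_{i-1}\|,\\
\|X_i^{\circ\tp}w_i\|\le C\sqrt n,\qquad\|X_i^{\circ\tp}v_{i-1}\|\le C\sqrt n\,\|v_{i-1}\|.
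\end{gather*}
By (P3) the same three bounds hold with $X_i$ in place of $X_i^\circ$, since the extra terms in the first are at most $Cn^{-1/2}\|v_{i-1}\|$. By (A3) and (P3) we may also assume $\|X_i\|\le C\sqrt{n\rho}$. Hence
\[
\|v_i\|\le\|v_{i-1}\|+n^{-1}\|X_i\|\,\|X_i^\tp v_{i-1}\|\le C\sqrt\rho\,\|v_{i-1}\| .
\]
Each factor thus costs $\sqrt\rho$, although its operator norm can be of order $\rho$. Inserting these bounds in \eqref{tele}, we obtain outside probability $Ce^{-t}$
\begin{equation}\label{key}
\big|u^\tp\big(\hat Q-q(\Omega^\circ)\big)u\big|\le C\sqrt{t\rho^{m-1}/n}=C\sqrt{c_0}.
\end{equation}
If $m=1$, then $w_1=v_0=u$, and in place of (P3) we need only $\|E_1^\tp u\|\le C$. This follows from (A1), so \eqref{key} holds for all $m$.

Finally, $\|q(\Omega^\circ)-Q\|\le Ch^{-1/2}$ by \eqref{bias}. Take $h$ large and $c_0$ small.
\end{proof}

\begin{thm}[Sufficient sample size]\label{upper}
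Let $\eta>\eta_m$, and let the system belong to $\cM(k)$.
\begin{enumerate}
\item[(a)] If $T\ge CT_m^*$, then $\mP(\hat r_1\ne r)\le Ce^{-cN}$. The same bound on $\mP(\hat r_1>r)$ holds without Assumption \ref{anc}.
\item[(b)] If Assumption \ref{anc} holds with $|S|=r$, and $T\ge Cp^{1-1/m}(r+\log ep)^{1/m}$, then $\mP(\hat r_2\ne r)\le Ce^{-cN}$.
\end{enumerate}
\end{thm}

\begin{proof}
Call $J$ accurate if $\|(\hat Q-Q)_{JJ}\|\le\delta$. By Lemma \ref{conc} and (A2), a fixed $J$ is inaccurate with probability at most $C9^{|J|}e^{-cN}$. By Lemma \ref{sub} and Weyl's inequality, an accurate $J$ has $\hat r(J)\le r$, with equality if $J\supseteq S$.

Next, suppose $T\ge Ap^{1-1/m}x^{1/m}$ with $A\ge1$ and $0<x\le2p$. Treating $T\le p$ and $T>p$ separately gives $N\ge2^{-m}Ax$. As $\ell\le p$ and $r+\log ep\le 2p$, the conditions in (a) and (b) make $N$ a large multiple of $\ell$ and of $r+\log ep$ respectively.

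(a) There are at most $e^{\ell}$ sets of size $k$. All are accurate outside probability $C9^ke^{\ell-cN}\le Ce^{-cN/2}$, and both claims follow.

(b) The deterministic set $J^*:=\{j:Q_{jj}>\tau+\delta\}$ has at most $r/\delta$ elements. Outside probability $C(p+9^{r/\delta})e^{-cN}\le Ce^{-cN/2}$, the set $J^*$ and all singletons are accurate. Then $\hat J\subseteq J^*$, so $\hat J$ is accurate. Since $|S|=r$, Lemma \ref{sub}(ii) gives $Q_{SS}\succeq(\tau+4\delta)I$. Therefore $S\subseteq\hat J$, and $\hat r_2=r$.
\end{proof}

\section{Hierarchical Bayes Modelling of the Lower Bound}

In this section we assume $\eta<\eta_{m-1}$. We construct two priors, one of rank zero and one of rank one, under which the data have almost the same law.

\subsection{Two matched cells}

The building block is one series $b^\tp Z+\sigma\xi$ regressed on $d$ others, where $Z\sim N(0,\Lambda)$ and $\xi\sim N(0,1)$ are independent. Its covariance matrix and generating function are
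\[
\mathsf J(\Lambda,b,\sigma):=\begin{pmatrix}\sigma^2+b^\tp\Lambda b&b^\tp\Lambda\\ \Lambda b&\Lambda\end{pmatrix},\qquad
\psi(z;\Lambda,b,\sigma):=\sigma^2+b^\tp\Lambda(I-z\Lambda)^{-1}b .
\]
A cell consists of two such series. The first will drive the long run. The second, marked by a tilde, will be transitory and serves to make the system a VECM of finite order.

\begin{lem}[Matched cells]\label{cells}
There are $d\ge1$ and, for $i\in\{0,1\}$, diagonal matrices $0\prec\Lambda_i\prec\kappa I_d$, vectors $b_i,\tilde b_i\in\mR^d$ with disjoint supports, and numbers $\sigma_0>0$, $\sigma_1=0$, $\tilde\sigma_0=0$, $\tilde\sigma_1=1$, with the following properties. Write $\mathsf J_i$ and $\psi_i$ for the objects attached to $(\Lambda_i,b_i,\sigma_i)$, and $\tilde\psi_i$ for the function attached to $(\Lambda_i,\tilde b_i,\tilde\sigma_i)$.
\begin{enumerate}
\item[(i)] All eigenvalues of $\mathsf J_0$ and $\mathsf J_1$ lie in $(1,\kappa)$, except for one zero eigenvalue of $\mathsf J_1$.
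\item[(ii)] $(1+\|b_1\|^2)^{-1}>\eta$.
\item[(iii)] $\psi_0(0)$ and $\tilde\psi_0(0)$ are positive. The functions $\psi_1/\psi_0-1$ and $\tilde\psi_1/\tilde\psi_0-1$ are $O(|z|^{m-1})$ as $z\to0$, and have modulus less than one at $z=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $m\ge2$. Since $\eta<\eta_{m-1}$, there is an interval $[l_1,l_2]\subset(1,\kappa)$ for which $g(x):=\cT_{m-1}\big(\frac{l_1+l_2-2x}{l_2-l_1}\big)$ satisfies $2/(1+g(0))>\eta$. Let $z_0<\dots<z_{m-1}$ be the points of this interval with $g(z_j)=(-1)^j$. By Lagrange interpolation, every polynomial $f$ of degree less than $m$ satisfies
\begin{equation}\label{lagr}
f(0)=\sum_jw_jf(z_j),\qquad w_j:=\prod_{l\ne j}\frac{z_l}{z_l-z_j}.
\end{equation}
The sign of $w_j$ is $(-1)^j$. Taking $f=1$ and $f=g$ gives $\sum_jw_j=1$ and $\sum_j|w_j|=g(0)$. Write $w_j^\pm$ for the positive and negative parts, so that $w:=\sum_jw_j^+=(1+g(0))/2$. By \eqref{lagr}, the probability measures
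\[
\mu_0:=\frac1w\sum_jw_j^+\delta_{z_j},\qquad\mu_1:=\frac1w\Big(\delta_0+\sum_jw_j^-\delta_{z_j}\Big)
\]
share their moments up to order $m-1$, and $\mu_1(\{0\})=1/w>\eta$. If $m=1$, take any $z_0\in(1,\kappa)$, $w_0=1$, $\mu_0=\delta_{z_0}$ and $\mu_1=\eta'\delta_0+(1-\eta')\delta_{z_0}$ with $\eta<\eta'<1$.

Choose a symmetric matrix $\mathsf J_i$ whose eigenvalues are the atoms of $\mu_i$, each simple, and for which $\mu_i$ is the spectral measure of the first coordinate vector. Append diagonal entries from $(1,\kappa)$ until the two matrices have the same size. Rotate all coordinates but the first so that the lower right block $\Lambda_i$ is diagonal. We have $\Lambda_i\prec\kappa I$. We also have $\Lambda_i\succ0$, because the null vector of $\mathsf J_1$ has a non-zero first coordinate.

Thus $\mathsf J_i=\mathsf J(\Lambda_i,b_i,\sigma_i)$ for some $b_i$, where $\sigma_i^2$ is the Schur complement of $\Lambda_i$. So $\sigma_0>0=\sigma_1$, and (i) holds. The null vector of $\mathsf J_1$ is $(1,-b_1)$, whence $(1+\|b_1\|^2)^{-1}=\mu_1(\{0\})$ and (ii) holds. Block inversion gives
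\[
\int\frac{\mu_i(dx)}{1-zx}=\big[(I-z\mathsf J_i)^{-1}\big]_{11}=\frac1{1-z\psi_i(z)} .
\]
The two integrals differ by $O(|z|^m)$, so $\psi_1-\psi_0=O(|z|^{m-1})$. Also $\psi_i(0)$ is the mean of $\mu_i$. Hence $\psi_0(0)>1$, and $\psi_1(0)/\psi_0(0)$ equals $1$ if $m\ge2$ and $1-\eta'$ if $m=1$.

Lastly, append $m$ more coordinates. On these, let $\Lambda_i$ have entries $z_j$, let $b_i$ vanish, and let $\tilde b_0$ and $\tilde b_1$ have entries $(w_j^+/z_j)^{1/2}$ and $(w_j^-/z_j)^{1/2}$. Set $\tilde b_i=0$ elsewhere. This preserves (i), (ii) and $\psi_i$. Moreover $\tilde\psi_0(0)\ge1$, and \eqref{lagr} gives $\tilde\psi_0(z)-\tilde\psi_1(z)=\sum_jw_j/(1-zz_j)-1=O(|z|^m)$.
\end{proof}

\subsection{The hierarchical prior}

Let $\gamma>0$ be a small constant. It is fixed in the proof of Theorem \ref{lower}, and until then $c$ and $C$ do not depend on it. In this section put $n:=T+1$, $p_1:=\lfloor\gamma p\rfloor$ and $p_2:=p-p_1$. We assume that $n\le\gamma p$ and that $p$ is large in terms of $\gamma$.

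Each $j\in[p_1]$ receives a cell of type $i(j)$. Under hypothesis $H_0$ all types are $0$. Under $H_1$ we set $i(1)=1$ and leave the others at $0$. Fix $\bar\lambda\in(1,\kappa)$ above all entries of $\Lambda_0$ and $\Lambda_1$. For $\nu=(j,a)\in[p_1]\times[d]$ define
\[
\lambda_\nu:=(\Lambda_{i(j)})_{aa},\qquad s_\nu:=\lambda_\nu^{-1}-\bar\lambda^{-1}>0,\qquad\omega:=p_2-p_1\tr(I-\Lambda_0/\bar\lambda).
\]
The number $\omega=p(1+O(\gamma))$ is the same under both hypotheses. Let $\theta>0$ be a small constant, chosen in Lemma \ref{support}.

\begin{defn}[Hierarchical model]\label{hier}
Under either hypothesis, the data are generated as follows.
\begin{enumerate}
\item Draw $V=[V_1|\cdots|V_{p_1}]$, with blocks $V_j\in\mR^{p_2\times d}$ and columns $v_\nu$, from the density
\[
\pi(V)\propto e^{-\omega\|V\|_F^2/2}\det(\Sigma_V)^{n/2},\qquad
\Sigma_V:=\Big(\bar\lambda^{-1}I+\sum_\nu s_\nu v_\nu v_\nu^\tp\Big)^{-1}.
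\]
\item Given $V$, draw $Z_0,\dots,Z_T\sim N(0,\Sigma_V)$ and $\xi_{t,j}\sim N(0,1)$, all independent. Set
\[
y_{t,j}:=b_{i(j)}^\tp V_j^\tp Z_t+\sigma_{i(j)}\xi_{t,j},\qquad
\tilde y_{t,j}:=\tilde b_{i(j)}^\tp V_j^\tp Z_t+\tilde\sigma_{i(j)}\xi_{t,j}.
\]
\item Let $k_1:=\min(k,p_1)$, and fix $k_1$ disjoint groups of $M:=\lfloor p_1/k_1\rfloor$ coordinates in $[p_1]$. Independently of the above, form a unit vector $u$ by placing $\pm k_1^{-1/2}$ at one coordinate of each group, with independent uniform signs and positions. Under $H_1$, let $O$ be an orthogonal matrix with first column $u$. Under $H_0$, let $O=I_{p_1}$.
\item For $t=0,\dots,T$, observe
\[
Y_t:=\Big(O\Big(\sum_{s=0}^ty_s+\theta\tilde y_t\Big),\ \sum_{s=0}^tZ_s\Big)\in\mR^{p_1}\times\mR^{p_2}.
\]
\end{enumerate}
\end{defn}

The parameter is $(V,O)$. The determinant in $\pi(V)$ is chosen to cancel the one in the Gaussian likelihood. With $Z:=[Z_0,\dots,Z_T]$, the joint density of $(Z,V)$ is then proportional to
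\begin{equation}\label{joint}
\exp\Big(-\frac{\|Z\|_F^2}{2\bar\lambda}-\frac12\sum_\nu v_\nu^\tp\big(\omega I+s_\nu ZZ^\tp\big)v_\nu\Big).
\end{equation}
Write $G:=Z^\tp Z$, which is almost surely invertible, and $H:=\bar\lambda^{-1}I-\omega G^{-1}$.

\begin{lem}[Conjugacy]\label{conj}
Given $Z$, the vectors $v_\nu$ are independent with laws $N(0,(\omega I+s_\nu ZZ^\tp)^{-1})$. Given $Z$, the paths $(y_{\cdot,j},\tilde y_{\cdot,j})\in\mR^{2n}$, $j\in[p_1]$, are independent with laws $N(0,\Xi_{i(j)})$, where $\Xi_i:=\psi_i(H)\oplus\tilde\psi_i(H)$.
\end{lem}

\begin{proof}
The first claim is read from \eqref{joint}. It shows that $Z^\tp v_\nu$ has conditional covariance
\[
G(\omega I+s_\nu G)^{-1}=(\omega G^{-1}+s_\nu I)^{-1}=\lambda_\nu(I-\lambda_\nu H)^{-1}.
\]
Summing over a cell gives $\psi_i(H)$ and $\tilde\psi_i(H)$. The two paths of a cell are independent, because $b_i$ and $\tilde b_i$ have disjoint supports and $\sigma_i\tilde\sigma_i=0$.
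\end{proof}

\begin{lem}[Support of the prior]\label{support}
Let $\gamma$ and $\theta$ be small enough. Under $H_i$, with prior probability at least $0.99$, the system belongs to $\cM(k)$, has rank $i$, and is a VECM of the form \eqref{VECM} with non-singular $\Sigma$.
\end{lem}

\begin{proof}
By Lemma \ref{conj}, we can write $v_\nu=(\omega I+s_\nu ZZ^\tp)^{-1/2}g_\nu$, where the $g_\nu$ are the columns of a standard Gaussian matrix $\Theta$ independent of $Z$. Given $Z$, the columns of $V-\omega^{-1/2}\Theta$ are independent centred Gaussian vectors with covariance at most $\omega^{-1}I$. They lie in the $n$-dimensional column space of $Z$. By (A3), this matrix has norm at most $C\sqrt{(n+p_1d)/p}\le C\sqrt\gamma$, outside probability $2e^{-p_1d}$. By (A4), the singular values of $\omega^{-1/2}\Theta$ are $1+O(\sqrt\gamma)$, outside probability $2e^{-p_1d/2}$. So with probability at least $0.99$ there is a matrix $V_*$ with orthonormal columns such that $\|V-V_*\|\le C\sqrt\gamma$. This event depends on $V$ alone, and we work on it.

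Take $O=I$ first. Let $B$ have rows $b_{i(j)}^\tp V_j^\tp$. The transitory term $\theta\tilde y_t$ does not affect the long-run covariance, so
\[
\Omega=\begin{pmatrix}B\Sigma_VB^\tp+\mathrm{diag}(\sigma_{i(j)}^2)&B\Sigma_V\\ \Sigma_VB^\tp&\Sigma_V\end{pmatrix}.
\]
At $V=V_*$, this is orthogonally similar to $\bigoplus_j\mathsf J_{i(j)}\oplus\bar\lambda I$. On $\{\|V\|\le2\}$ it is a $C$-Lipschitz function of $V$ in operator norm. For small $\gamma$, Lemma \ref{cells}(i) and Weyl's inequality therefore place all eigenvalues in $[1,\kappa]$, apart from one under $H_1$. That eigenvalue is exactly zero: since $\sigma_1=0$, the vector $\beta:=((1,0,\dots,0),-V_1b_1)$ lies in the kernel. As $\|V_1b_1\|=\|b_1\|+O(\sqrt\gamma)$, Lemma \ref{cells}(ii) gives $\|\beta\|^{-2}\ge\eta$.

With the standard Gaussian innovations $\varepsilon_t:=(\xi_t,\Sigma_V^{-1/2}Z_t)$, we have
\[
\Delta Y_t=\Psi_0\varepsilon_t+\Psi_1\varepsilon_{t-1},\qquad\Psi_1\varepsilon_{t-1}=-(\theta\tilde y_{t-1},0).
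\]
Here $\|\Psi_1\|\le C\theta\le K$ for small $\theta$, so Assumption \ref{dyn} holds. The matrix $\Psi_0$ is block triangular and invertible, because $\sigma_i+\theta\tilde\sigma_i>0$. For a cell of type $0$, $\tilde y_{t-1,j}$ is a linear function of $Z_{t-1}$, which is part of $\Delta Y_{t-1}$ (with $Y_{-1}:=0$). For the cell of type $1$, $\theta\tilde y_{t-1,1}=\beta^\tp Y_{t-1}$. This gives \eqref{VECM}.

Rotating the first $p_1$ coordinates by $O$ preserves these properties and turns $\beta$ into $(u,-V_1b_1)$. Assumption \ref{anc} then holds with $S$ equal to the support of $u$.
\end{proof}

\begin{lem}[Law of the trends]\label{trend}
Let $\gamma$ be small enough. The laws of $Z$ under $H_0$ and $H_1$ are within $C\sqrt{n/p}$ in total variation. Under $H_0$, we have $\|H\|\le C\sqrt{n/p}$ with probability at least $0.99$.
\end{lem}

\begin{proof}
Integrating $V$ out of \eqref{joint}, the density of $Z$ is proportional to $e^{-\Phi}$, where
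\[
\Phi(Z)=\frac{\|Z\|_F^2}{2\bar\lambda}+\sum_\nu\varphi_{s_\nu/\omega}(Z),\qquad\varphi_t(Z):=\tfrac12\log\det(I+tZ^\tp Z).
\]
Appendix \ref{Dhess} shows that
\begin{equation}\label{hess}
\nabla\varphi_t=tZ(I+tG)^{-1},\qquad\|\nabla\varphi_t\|_F^2\le nt/4,\qquad\nabla^2\varphi_t\succeq-2tI .
\end{equation}
Since $\sum_\nu s_\nu/\omega\le C\gamma$, we get $\nabla^2\Phi\succeq I/(2\bar\lambda)$ under both hypotheses. The two potentials differ in $2d$ terms, so the gradient of their difference has squared norm at most $Cn/p$. By (A5), the Kullback--Leibler divergence is at most $Cn/p$. Pinsker's inequality gives the first claim.

Now work under $H_0$. Integration by parts gives $\mE\langle Z,\nabla\Phi\rangle=np_2$, that is,
\begin{equation}\label{ibp}
\frac1n\mE\tr\phi(G)=p_2,\qquad\phi(x):=\frac x{\bar\lambda}+\sum_\nu\frac{s_\nu x}{\omega+s_\nu x}.
\end{equation}
On $[0,\infty)$ we have $1/\bar\lambda\le\phi'\le2/\bar\lambda$. By the choice of $\omega$,
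\[
\phi(\omega\bar\lambda)=\omega+\sum_\nu(1-\lambda_\nu/\bar\lambda)=p_2 .
\]
The law of $Z$ is invariant under right multiplication by orthogonal matrices, so $R:=\mE\|Zx\|$ is the same for all unit $x\in\mR^n$. By \eqref{ibp}, $R^2\le n^{-1}\mE\tr G\le\bar\lambda p$.

Let $\chi$ be the maximum of $|\|Zx\|-R|$ over the net in (A2). By (A5) and a union bound, $\mE\chi^2\le Cn$. Hence
\[
\mE\|G-R^2I\|\le2\,\mE[\chi(2R+\chi)]\le C\sqrt{np}.
\]
With \eqref{ibp} this yields $|\phi(R^2)-\phi(\omega\bar\lambda)|\le C\sqrt{np}$, and so $|R^2-\omega\bar\lambda|\le C\sqrt{np}$. By Markov's inequality, $\|G/(\omega\bar\lambda)-I\|\le C\sqrt{n/p}$ with probability at least $0.99$. As $n/p\le\gamma$ is small, inversion gives the bound on $H$.
\end{proof}

\subsection{Main Results}

\begin{thm}[Necessary sample size]\label{lower}
Let $\eta<\eta_{m-1}$, $p\ge C$, $k\in[p]$ and $1\le T\le cT_m^*$. For every estimator $\hat r$, possibly randomised, there is a system in $\cM(k)$ with $\mP(\hat r\ne r)\ge0.4$. The system can be taken to be a Gaussian VECM \eqref{VECM} of rank $0$ or $1$.
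\end{thm}

\begin{proof}
Fix $\gamma$ and $\theta$ small enough for Lemmas \ref{support} and \ref{trend}. Suppose $T\le c_1T^*_m$, with $c_1$ to be chosen small. Since $n\le2T$ and $\ell\le p$,
\begin{equation}\label{small}
n/p\le2c_1,\qquad n^m/p^{m-1}\le(2c_1)^m\ell .
\end{equation}
The data are the same function of $(Z,Oy,O\tilde y)$ under both hypotheses. It therefore suffices to compare the two laws $\mP_0,\mP_1$ of this triple.

Condition on a value of $Z$ with $\|H\|\le C\sqrt{n/p}$. The matrices $\Xi_0$ and $\Xi_1$ commute, so $D:=\Xi_0^{-1}\Xi_1-I$ is symmetric. For small $c_1$, Lemma \ref{cells}(iii) gives
\[
\|D\|\le1-c,\qquad\|D\|_F^2\le2n\|D\|^2\le Cn^m/p^{m-1}.
\]
Arrange $(Oy,O\tilde y)$ as a $p_1\times2n$ matrix and multiply it on the right by $\Xi_0^{-1/2}$. By Lemma \ref{conj}, the result is standard Gaussian under $H_0$. Under $H_1$ it is a mixture over $u$ of the laws $N(0,I+uu^\tp\otimes D)$. Appendix \ref{Dchi} shows that the chi-square divergence of this mixture from the standard Gaussian satisfies
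\begin{equation}\label{chi}
1+\chi^2\le\Big(1-\frac{2\|D\|_F^2}{(1-\|D\|^2)\,k_1\log(eM)}\Big)^{-1/2}
\end{equation}
whenever the bracket is positive.

We claim that $k_1\log(eM)\ge c\ell$. If $k\le p_1$, then $M\ge p_1/(2k)$, so $\log(ep/k)\le\log(eM)+\log(2p/p_1)\le C\log(eM)$. If $k>p_1$, then $k_1=p_1\ge cp\ge c\ell$. By \eqref{small}, we can now choose $c_1$ so that the conditional total variation distance is at most $0.04$.

By Lemma \ref{trend}, we can also make the distance between the laws of $Z$ at most $0.05$, and the excluded values of $Z$ have $\mP_0$-probability at most $0.01$. So $\mP_0$ and $\mP_1$ are within $0.1$ in total variation, and
\[
\mP_0(\hat r\ne0)+\mP_1(\hat r\ne1)\ge0.9 .
\]
One of the two terms is at least $0.45$. The parameters excluded by Lemma \ref{support} contribute at most $0.01$ to it. Some remaining parameter therefore has error probability at least $0.4$.
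\end{proof}

The same threshold governs Bayesian inference on the rank.

\begin{cor}[Posterior concentration]
Let $\eta_m<\eta<\eta_{m-1}$ and $p\ge C$, and let $r'$ be the rank of one posterior draw.
\begin{enumerate}
\item[(a)] Let $T\ge CT_m^*$. For any prior on $\cM(k)$, if the system is drawn from that prior, then $\mP(r'\ne r)\le Ce^{-cN}$.
\item[(b)] Let $1\le T\le cT_m^*$. For any prior and any working likelihood, some system in $\cM(k)$ has $\mP(r'\ne r)\ge0.4$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a), $(Y,r')$ and $(Y,r)$ have the same law, so $\mP(r'\ne r)\le2\mP(\hat r_1\ne r)$ and Theorem \ref{upper} applies. In (b), $r'$ is a randomised estimator and Theorem \ref{lower} applies.
\end{proof}

\section{Application to stable portfolios}

\subsection{Market factors}

Stock prices share market-wide movements, which produce long-run eigenvalues of order $p$. These violate Assumption \ref{dyn}. For $m\ge2$ they can be removed without changing the order of the sample size.

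\begin{ass}[Factor structure]\label{fac}
$Y_t=LF_t+U_t$, where $U\in\cM(k)$. The unobserved process $F$ has known dimension $f$, is independent of $U$, and satisfies Assumption \ref{dyn} with a non-singular long-run covariance. The unknown matrix $L\in\mR^{p\times f}$ satisfies $L^\tp L=pI_f$ and has rows of norm at most $K$. Every cointegration vector $\beta$ of $U$ satisfies $L^\tp\beta=0$.
\end{ass}

Under this assumption $f\le K^2$, and $Y$ and $U$ have the same cointegration vectors. We defactor the blocks in the spirit of Bai and Ng (2004) and Pesaran (2006). Let $W\in\mR^{p\times f}$ hold the leading left singular vectors of $X_0$. For $i\ge1$, let $\hat R_i$ be the orthogonal projection on the row space of $W^\tp X_i$, and replace $X_i$ by $X_i(I-\hat R_i)$ in Definition \ref{filter}.

\begin{thm}[Sufficient sample size with factors]\label{factor}
Let $m\ge2$, $\eta>\eta_m$ and $T\le p$. Under Assumption \ref{fac}, the bounds on $\mP(\hat r_1\ne r)$ and $\mP(\hat r_2\ne r)$ in Theorem \ref{upper} hold for the defactored blocks, under the same conditions and with new constants.
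\end{thm}

\begin{proof}
Write $X_i=LX_i^F+X_i^U$, $\bar L:=L/\sqrt p$ and $P_L:=\bar L\bar L^\tp$. Let $\Omega$, $\Omega^\circ$, $\cF_i$ and the splitting $X_i^U=X_i^\circ+E_i$ refer to $U$, as in Lemma \ref{conc}. Add the whole path of $F$ to every $\cF_i$. The conditions on $T$ let us take $n$ and $p$ larger than any given constant.

By (A1), (A3) and \eqref{bias}, for large $h$ there is an $\cF_0$-measurable event of probability at least $1-Ce^{-cn}$ on which $\|X_0^U\|\le C\sqrt p$ and all $f$ singular values of each $X_i^F$ are at least $\sqrt n/2$. We work on this event. By (A6), $\|WW^\tp-P_L\|\le Cn^{-1/2}$. So the $\cF_0$-measurable matrix $A:=I-\bar L(W^\tp\bar L)^{-1}W^\tp$ satisfies
\[
AL=0,\qquad\|A-(I-P_L)\|\le Cn^{-1/2}.
\]
The rows of $X_i-AX_i$ lie in the row space of $W^\tp X_i$. Hence the defactored block equals $AX_i^U(I-\hat R_i)$.

That row space is also the row space of $X_i^F+p^{-1/2}(W^\tp\bar L)^{-1}W^\tp X_i^U$. By (P3) for $U$, and (A3) applied conditionally to $W^\tp X_i^\circ$ and to $X_i^\circ$, we have $\|W^\tp X_i^U\|\le C\sqrt n$ and $\|X_i^\circ\|\le C\sqrt p$ outside probability $Ce^{-t}$. Let $R_i$ be the projection on the row space of $X_i^F$. Then (A6) gives $\|\hat R_i-R_i\|\le Cp^{-1/2}$, and so
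\[
\big\|X_i(I-\hat R_i)-AX_i^\circ(I-R_i)\big\|\le C .
\]
Also $\|\mE[X_i^\circ R_iX_i^{\circ\tp}\mid\cF_{i-1}]\|\le Cf$, since $R_i$ has rank $f$. Thus (P1)--(P3) hold for the defactored blocks, with $AX_i^\circ(I-R_i)$ and $A\Omega^\circ A^\tp$ in place of $X_i^\circ$ and $\Omega^\circ$. Step 2 of Lemma \ref{conc} used only these properties, so \eqref{key} holds with $A\Omega^\circ A^\tp$.

This matrix is within $C(h^{-1/2}+n^{-1/2})$ of $\Omega_\perp:=(I-P_L)\Omega(I-P_L)$. The latter vanishes on the two mutually orthogonal spaces $\ker\Omega$ and $\mathrm{span}(L)$. On their orthogonal complement it is a compression of $\Omega$, with spectrum in $[1,\kappa]$. So $Q:=q(\Omega_\perp)-P_L$ satisfies \eqref{sandwich}.

Finally, $\|(P_L)_{JJ}\|\le K^2|J|/p$. Since $T\le p$, the conditions on $T$ make $|J|/p$ as small as we wish for every set $J$ used in the proof of Theorem \ref{upper}. Lemma \ref{conc} therefore holds for unit vectors supported on these sets, and that proof applies unchanged.
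\end{proof}

\subsection{Portfolio construction}

A portfolio $w$ held over a long out-of-sample horizon $h$ accumulates variance of about $h\,w^\tp\Omega w$. Under Assumption \ref{dyn}, every portfolio has $w^\tp\Omega w\le\kappa\|w\|^2$, and a stable one has $w^\tp\Omega w=0$. The next result shows that when $T\le p/2$, no rule improves on an arbitrary portfolio by more than a constant factor in the worst case.

\begin{thm}[No stable portfolio from a short sample]\label{port}
Let $\eta<1$ and $T\le p/2$. For every rule $\hat w=\hat w(Y_0,\dots,Y_T)$, there is a Gaussian VECM in $\cM(1)$, with $\Gamma=0$, $r=1$ and $S=\{1\}$, such that
\[
\mP\big(\hat w^\tp\Omega\hat w\ge c\|\hat w\|^2\big)\ge1-Ce^{-cp}.
\]
\end{thm}

\begin{proof}
Let $\varrho^2:=\min(\kappa-1,\eta^{-1}-1)$, and draw $b$ uniformly from the sphere of radius $\varrho$ in $\mR^{p-1}$. Let $Y_t=(b^\tp B_t+\xi_t,B_t)$, where $B_t$ is a standard Gaussian random walk started at zero and $\xi_t\sim N(0,1)$ is independent white noise. This is a VECM with $\Gamma=0$ and cointegration vector $(1,-b)$. For $w=(a,z)$ we have $w^\tp\Omega w=\|ab+z\|^2$. The non-zero eigenvalues of $\Omega$ are $1$ and $1+\varrho^2$, so the system lies in $\cM(1)$.

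Let $\perp$ denote projection on the orthogonal complement of $B_1,\dots,B_T$, which has dimension at least $p/2-1$. Outside probability $Ce^{-cp}$ we have $\|b_\perp\|\ge\varrho/2$. The data depend on $b$ only through $b-b_\perp$, so given the data the direction of $b_\perp$ is uniform. Write $\hat w=(a,z)$. By concentration on the sphere, $|b_\perp^\tp z_\perp|\le\frac12\|b_\perp\|\|z_\perp\|$ outside probability $Ce^{-cp}$. On both events,
\[
s^2:=\hat w^\tp\Omega\hat w\ge\|ab_\perp+z_\perp\|^2\ge\tfrac34a^2\|b_\perp\|^2\ge a^2\varrho^2/9 .
\]
Hence $|a|\le3s/\varrho$ and $\|z\|\le s+|a|\varrho\le4s$, so $\|\hat w\|^2\le Cs^2$. The probability bound holds on average over $b$, and therefore for some $b$.
\end{proof}

This is compatible with the low out-of-sample volatilities reported by Yang and Shestopaloff (2023). Their portfolios are normalised by $\|w\|_1=1$. A well-diversified portfolio then has $\|w\|^2$ of order $1/p$, so once the market is hedged its volatility can be small without any cointegration.

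\section{Conclusion}

\subsection{Discussions}

The results have several limits. At a jump point $\eta=\eta_m$ with $m\ge1$, we show only that the required sample size lies between the orders $T_m^*$ and $T_{m+1}^*$. The upper bound covers the VECM with $\Gamma=0$, but the lower bound uses one lagged difference, and we do not claim it for that smaller model.

The algorithms take $\kappa$, $\eta$ and $K$ as inputs. Algorithm 1 searches over all subsets of size $k$. Algorithm 2 is fast, but Theorem \ref{lower} establishes its optimality only for $r=O(\log p)$. The constants have not been optimised and we report no simulations, so we make no claim about a particular data set.

\subsection{Contribution}

First, we replace the parameter count $T>pr$ by a necessary and sufficient condition, $T\gtrsim p^{1-1/m}(k\log(ep/k))^{1/m}$, and locate exactly where $m$ changes. For every fixed $\eta$ and $\kappa$, the rank can be recovered from $o(p)$ observations whenever $k=o(p)$, with no sparsity in the cointegration vectors, the loadings or the covariance.

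Secondly, we introduce a conjugate hierarchical prior that reduces moment matching under an unknown covariance to a Gaussian testing problem. It yields a lower bound that is sharp in $p$ and $k$ together.

Lastly, we separate two aims of cointegration analysis. When $T_m^*\ll T\le p/2$, the data reveal exactly how many independent stable portfolios exist, yet no rule can be guaranteed to construct one.

\appendix
\section{Technical appendix}

\subsection{Standard inequalities}

In (A1) and (A3), $X\in\mR^{p\times n}$ is a linear array of norm $a$, for arbitrary $p$ and $n$. Arrays involving infinitely many innovations are covered by passing to the limit.
\begin{enumerate}
\item[(A1)] For fixed unit vectors $v,w$ and $1\le t\le n$, we have $\mE\|X^\tp v\|^2\le Ca^2n$ and
\[
\mP\big(|w^\tp(XX^\tp-\mE XX^\tp)v|>Ca^2\sqrt{nt}\big)\le2e^{-t}.
\]
Indeed, $w^\tp XX^\tp v$ is a quadratic form in $\varepsilon$ whose matrix has rank at most $n$ and norm at most $a^2$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) applies.
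\item[(A2)] The unit sphere of $\mR^d$ has a $1/4$-net of size at most $9^d$. For symmetric $M$, the norm $\|M\|$ is at most twice the maximum of $|x^\tp Mx|$ over the net (Vershynin, 2018, chapter 4).
\item[(A3)] $\mP(\|X\|>Ca\sqrt{n+p})\le2e^{-(n+p)}$. This follows from a union bound over two nets, since $v^\tp Xz$ is sub-Gaussian with constant $Ca$ for unit $v,z$.
\item[(A4)] For $d\le p$, the singular values of a $p\times d$ standard Gaussian matrix are within $2\sqrt d$ of $\sqrt p$, outside probability $2e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13).
\item[(A5)] Let $\mu\propto e^{-\Phi}$ with $\nabla^2\Phi\succeq aI$ and $a>0$. Then $\mathrm{KL}(\mu'\|\mu)\le(2a)^{-1}\mE_{\mu'}\|\nabla\log(d\mu'/d\mu)\|^2$ for every $\mu'$ with a smooth positive density. Also $\mu(|g-\mE_\mu g|>t)\le2e^{-at^2/2}$ for every $1$-Lipschitz $g$ (Bakry, Gentil and Ledoux, 2014, chapter 5).
\item[(A6)] Let $M$ have rank $f$ and smallest non-zero singular value $s$, and let $\|E\|\le s/4$. The projections on the leading $f$ left singular vectors of $M$ and of $M+E$ differ by at most $C\|E\|/s$. The same holds for right singular vectors (Wedin, 1972).
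\end{enumerate}

\subsection{Derivation of Equation \ref{bias}}\label{Dbias}

Let $\bar\Psi:=\sum_j\Psi_j$ and $\tilde\varepsilon_t:=\sum_{j\ge0}(\sum_{l>j}\Psi_l)\varepsilon_{t-j}$. The Beveridge--Nelson decomposition (Phillips and Solo, 1992) gives
\[
x_s=h^{-1/2}\bar\Psi\sum_{t=(s-1)h+1}^{sh}\varepsilon_t+h^{-1/2}\big(\tilde\varepsilon_{(s-1)h}-\tilde\varepsilon_{sh}\big).
\]
The first term has covariance $\Omega$. For unit $v$, the standard deviation of $v^\tp\tilde\varepsilon_t$ is at most $K\sum_jj\|\Psi_j\|\le K^2$. So the standard deviation of $v^\tp x_s$ is within $Ch^{-1/2}$ of $(v^\tp\Omega v)^{1/2}$. Truncating the filter at lag $nh$ changes it by at most $C/h$. Squaring and taking the supremum over $v$ gives \eqref{bias}.

\subsection{Derivation of Equation \ref{hess}}\label{Dhess}

Put $R:=(I+tG)^{-1}$. Differentiation gives $\nabla\varphi_t=tZR$. This matrix has $n$ singular values, each of the form $ts/(1+ts^2)\le\sqrt t/2$. The second derivative in a direction $E$ is
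\[
t\tr(RE^\tp E)-\frac{t^2}2\big\|R^{1/2}(Z^\tp E+E^\tp Z)R^{1/2}\big\|_F^2 .
\]
The first term is non-negative. Since $\|R^{1/2}\|\le1$ and $\|ZR^{1/2}\|\le t^{-1/2}$, the whole expression is at least $-2t\|E\|_F^2$.

\subsection{Derivation of Equation \ref{chi}}\label{Dchi}

For symmetric $A$ with $\|A\|<1$, let $\mathcal L_A$ be the density of $N(0,I+A)$ relative to $N(0,I)$. A Gaussian integral, together with the identity
\[
(I+A)\big[(I+A)^{-1}+(I+A')^{-1}-I\big](I+A')=I-AA',
\]
gives $\mE[\mathcal L_A\mathcal L_{A'}]=\det(I-AA')^{-1/2}$. Let $u'$ be an independent copy of $u$. Then
\[
1+\chi^2=\mE\det\big(I-(u^\tp u')^2D^2\big)^{-1/2}\le\mE e^{a(u^\tp u')^2},\qquad a:=\frac{\|D\|_F^2}{2(1-\|D\|^2)}.
\]
Now $u^\tp u'$ is the average of $k_1$ independent variables $\zeta$. Each takes the values $1$ and $-1$ with probability $1/(2M)$ apiece, and is $0$ otherwise. With $b:=\log(eM)$,
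\[
\mE e^{t\zeta}=1+\frac{\cosh t-1}{M}\le e^{t^2/b}.
\]
To see this, compare the coefficients of $t^{2j}$. We need $b^j\le M(2j)!/j!$. For $j=1$ this follows from $b\le M$. For $j\ge2$ it follows from $b^j\le j!\,e^b=eMj!$ and $\binom{2j}{j}\ge e$. With an independent $g\sim N(0,1)$, we conclude that
\[
\mE e^{a(u^\tp u')^2}=\mE e^{\sqrt{2a}\,g\,u^\tp u'}\le\mE e^{2ag^2/(k_1b)}=\Big(1-\frac{4a}{k_1b}\Big)^{-1/2},
\]
which is \eqref{chi}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, J. and S. Ng (2004). A PANIC attack on unit roots and cointegration. \emph{Econometrica} 72.

Bakry, D., I. Gentil and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Berthet, Q. and P. Rigollet (2013). Optimal detection of sparse principal components in high dimension. \emph{Annals of Statistics} 41.

Bykhovskaya, A. and V. Gorin (2022). Cointegration in large VARs. \emph{Annals of Statistics} 50.

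Cai, T., Z. Ma and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probability Theory and Related Fields} 161.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.

Engle, R. F. and C. W. J. Granger (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55.

Gonzalo, J. and J.-Y. Pitarakis (2025). Detecting sparse cointegration. arXiv:2501.13839.

Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. \emph{Econometrica} 59.

Johnstone, I. M. and A. Y. Lu (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{Journal of the American Statistical Association} 104.

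Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} 31. arXiv:1805.01626.

Liang, C. and M. Schienle (2019). Determination of vector error correction models in high dimensions. \emph{Journal of Econometrics} 208.

Onatski, A. and C. Wang (2018). Alternative asymptotics for cointegration tests in large VARs. \emph{Econometrica} 86.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74.

Phillips, P. C. B. (1991). Optimal inference in cointegrated systems. \emph{Econometrica} 59.

Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20.

Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability} 18.

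Smeekes, S. and E. Wijler (2021). An automated approach towards sparse single-equation cointegration modelling. \emph{Journal of Econometrics} 221.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12.

Wilms, I. and C. Croux (2016). Forecasting using sparse cointegration. \emph{International Journal of Forecasting} 32.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47.

Yang, P. R. and A. Y. Shestopaloff (2023). Bayesian analysis of high dimensional vector error correction model. arXiv:2312.17061.

Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. \emph{Journal of Mathematics and Physics} 32.

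Zhang, R., P. Robinson and Q. Yao (2019). Identifying cointegration by eigenanalysis. \emph{Journal of the American Statistical Association} 114.

\endgroup
\end{document}
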